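# Polynomially Lipschitz Flow-Map Students under Velocity Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-step student has to represent long jumps of an ODE, and the jumps of a $B$-Lipschitz velocity can have Lipschitz constant $e^{B}$. We show that a student supervised through its velocity can avoid this cost. In dimension $d\ge3$, every $B$-Lipschitz teacher that obeys a growth bound has an exactly consistent student with on-policy velocity error $\varepsilon$, marginals within $\varepsilon$ in $W_2$, and Lipschitz constant $(dB/\varepsilon)^C$ on every time interval. The exponent $C$ is absolute. For smooth teachers with bounded mean score, including early-stopped flow matching on any bounded data, a second construction works for $d\ge2$. It matches the velocity uniformly and the native rollout marginals in total variation, with a small consistency residual. Map supervision admits no such guarantee. For $d\ge3$, some smooth teachers require Lipschitz constant $e^{\Omega(Bh)}$, and as many queries, to approximate one jump of length $h$. In the plane, braiding makes exact consistency exponentially costly as well. The positive results concern existence and make no claim about gradient training.

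## 1. Introduction

Distillation replaces a many-step generator by a student that crosses the time interval in a few jumps [2, 3, 4]. FlowMap-OPD [1] compares several ways of teaching such a student. Its best method matches the teacher's instantaneous velocity at the student's own states, and separately penalizes the inconsistency between the student's map and the student's velocity. Regression onto the teacher's map does worse, although the map is what the student deploys.

Existing approximation bounds do not explain this ordering, because they take the teacher's map as the target. That map may stretch distances by the Grönwall factor $e^B$, and the guarantees inherit the factor [5, 6, 7]. The error bound of [1] also measures distance to the teacher's map. The objective of [1], however, never mentions that map. It asks only that the student follow its own velocity, which may differ slightly from the teacher's. We therefore ask two questions: *does every teacher have a regular student under velocity supervision, and does the same hold under map supervision?*

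The first answer is yes for Lipschitz teachers with a growth bound, in dimension at least three. The instability that makes the teacher's map irregular also lets a small change of velocity produce a very different map. We choose this change so that the marginals survive while stretching stops accumulating. All resulting bounds are polynomial, including those in the dimension.

The second answer is no. Some smooth teachers have maps that stay a constant distance from every subexponentially Lipschitz function. Regression onto such a map loses variance and produces the wrong law. In short, *the teacher's velocity can be followed by a much simpler map than the teacher's own*.

Our contributions are the following.

- **Exactly consistent students** (Section 3, Theorem 1). For $d\ge3$ and teachers satisfying Assumption 1, we construct a true flow with polynomial Lipschitz constants, small on-policy velocity error, and marginals close in $W_2$.
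- **Students with matching densities** (Section 3, Theorem 2). For $d\ge2$ and teachers satisfying Assumption 2, we obtain uniform velocity error and total-variation matching on every sampling grid. A local loss under the teacher's marginals certifies the one-step output law.
- **Exponential lower bounds** (Section 4, Theorems 3 and 4). For suitable smooth teachers with Gaussian marginals, map supervision is exponentially costly when $d\ge3$, and exact consistency is exponentially costly when $d=2$.

## 2. Background

We use the notation of [1]. The teacher is $T$ and the student is $\theta$. Sampling starts from a seed $z\sim p_1=\mathcal N(0,\mathrm I_d)$ at $t=1$ and ends at $t=0$. The letters $C$ and $c_*$ denote large and small absolute constants.

**Flow maps and consistency.** A student is a family of maps $\psi^\theta_{t\to r}$, $0\le r\le t\le1$, that is $C^1$ in $(x,t,r)$ and satisfies $\psi^\theta_{t\to t}=\mathrm{Id}$. Its instantaneous velocity, velocity error and source residual are

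$$
v^\theta(x,t)=\partial_r\psi^\theta_{t\to r}(x)\big|_{r=t},\qquad e^\theta=v^\theta-v^T,\qquad c^\theta=-\partial_t\psi^\theta_{t\to r}-(J_x\psi^\theta_{t\to r})\,v^\theta .
$$

The student is **$\Lambda$-regular** if every $\psi^\theta_{t\to r}$ and every $v^\theta(\cdot,t)$ is $\Lambda$-Lipschitz on $\mathbb R^d$. It is **exactly consistent** if $c^\theta\equiv0$. A regular, exactly consistent student is the flow of $v^\theta$, because $\psi^\theta_{t\to r}(x_t)$ is then constant along each trajectory of $v^\theta$.

**Native rollouts.** On a grid $1=t_0>\dots>t_N=0$, the student samples by $x_{t_0}=z$ and $x_{t_{i+1}}=\psi^\theta_{t_i\to t_{i+1}}(x_{t_i})$. The decoupled objective of [1], with unit velocity weight, is

$$
\mathcal L_{\rm velocity}(\theta)=\mathbb E\big[\|e^\theta(x_{t_i},t_i)\|^2+\lambda_c\|c^\theta(x_{t_i},t_i,r)\|^2\big].\tag{1}
$$

The grid, the index $i$ and the destination $r$ may have any joint law independent of the seed.

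**Teachers.** Let $\psi^T$ be the flow of $v^T$ and let $p_t=(\psi^T_{1\to t})_\#p_1$. Fix $B\ge2$.

**Assumption 1 (Lipschitz teacher).** The field $v^T$ is continuous and $B$-Lipschitz in $x$. It obeys the growth bounds $\|v^T(0,t)\|\le B$ and $-\langle x,v^T(x,t)\rangle\le B(1+\|x\|)$.

The last condition limits the outward speed of samples. It still allows nearby trajectories to separate exponentially fast.

**Assumption 2 (Smooth teacher).** Assumption 1 holds, the first two spatial derivatives of $v^T$ are jointly continuous, $J_xv^T$ is $B$-Lipschitz in $x$, and $\int\|\nabla p_t\|\,dx\le B$ for all $t$.

Both assumptions cover flow matching on arbitrary data in a ball of radius $R$, stopped at a time $t_*>0$. There $v^T=(x-m)/t$, where $m$ is the posterior mean of the data. The first two derivatives of $m$ are the second and third posterior central moments, multiplied by $(1-t)/t^2$ and by its square. Also $\int\|\nabla p_t\|\le\sqrt d/t$. After rescaling $[t_*,1]$ to $[0,1]$, one can take $B=C\sqrt d\,(1+R)^3t_*^{-5}$.

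## 3. Regular Students from Velocity Supervision

Along a teacher trajectory $x_q=\psi^T_{t\to q}(x)$, the chain rule gives the identity behind the error bound of [1]:

$$
\psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)=-\int_r^t\big[c^\theta+(J_x\psi^\theta_{q\to r})\,e^\theta\big](x_q,q,r)\,dq.\tag{2}
$$

A consistent $\Lambda$-regular student with uniform velocity error $\varepsilon$ must therefore copy the teacher's map when $\Lambda\varepsilon\ll1$. Our constructions use the range in which $\Lambda\varepsilon$ is polynomially large.

**Theorem 1 (Exactly consistent students).** *Let $d\ge3$ and $0<\varepsilon<1$, and let the teacher satisfy Assumption 1. There is an exactly consistent $(dB/\varepsilon)^C$-regular student such that, for every $t$, the state $x_t=\psi^\theta_{1\to t}(z)$ satisfies*

$$
\mathbb E\|e^\theta(x_t,t)\|^2\le\varepsilon^2,\qquad W_2\big(\mathrm{Law}(x_t),p_t\big)\le\varepsilon .
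$$

*In particular, $\mathcal L_{\rm velocity}\le\varepsilon^2$ on every grid and for every $\lambda_c$.*

The student contracts small cells of noise into clusters and sends each cluster along one teacher trajectory. Two shears place all clusters at their current positions. These shears do not depend on the route taken, so stretching cannot build up over time. There are exponentially many clusters in $d$, but half of the coordinates leave enough room to keep them polynomially separated. The proof is in Appendix B.

This student is close to the teacher in $W_2$ but has a very different density. The next theorem matches densities as well.

**Theorem 2 (Students with matching densities).** *Let $d\ge2$ and $0<\varepsilon<1$, and let the teacher satisfy Assumption 2. There is a $(dB/\varepsilon)^C$-regular student with the following properties.*

1. *For all $x$ and $t$, $\|e^\theta(x,t)\|\le\varepsilon$ and $\int|\nabla\!\cdot(p_te^\theta)|\,dx\le\varepsilon$.*
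2. *On every grid, each native state satisfies $\mathrm{TV}(\mathrm{Law}(x_{t_i}),p_{t_i})\le\varepsilon$.*
3. *For all $r\le t$, $\mathbb E\|c^\theta(x,t,r)\|^2\le\varepsilon^2$, both when $x$ is a native state at time $t$ and when $x\sim p_t$.*

*In particular, $\mathcal L_{\rm velocity}\le(1+\lambda_c)\varepsilon^2$ on every grid.*

Here the student follows the teacher while rotating tiny cubes by random symmetries. The rotations barely move the samples, yet they randomize the direction of every tangent vector. This averages out anisotropic stretching. Only the change of volume remains, and the marginals control that. The proof is in Appendix C.

### 3.1 Selecting a student

A class of regular students may contain poor generators alongside good ones. For a smooth teacher, they can be told apart by

$$
\mathcal C(\theta)=\int_0^1\mathbb E_{x\sim p_t}\Big[\|c^\theta(x,t,0)\|+\big|\nabla\!\cdot e^\theta+\langle e^\theta,\nabla\log p_t\rangle\big|\Big]dt .
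$$

This loss uses the teacher's marginals and their scores, but no map targets. Let $d_{\rm BL}$ be the largest difference of expectations over $1$-Lipschitz functions bounded by $1$.

**Corollary 1 (Near-minimizers generate correctly).** *In the setting of Theorem 2, every regular student satisfies*

$$
d_{\rm BL}\big((\psi^\theta_{1\to0})_\#p_1,\;p_0\big)\le\mathcal C(\theta).
$$

*Every student that minimizes $\mathcal C$ to within $\varepsilon$ over the $(dB/\varepsilon)^C$-regular class therefore has one-step error at most $3\varepsilon$.*

**Corollary 2 (Finitely many velocity values suffice).** *Let $d\ge2$, and consider teachers that satisfy Assumption 2 and $\|\partial_tv^T\|\le B^2(1+\|x\|)$. There is a fixed set of $(dB/\varepsilon)^{Cd}$ velocity queries whose answers, rounded to $C\log(dB/\varepsilon)$ bits per coordinate, determine a $(dB/\varepsilon)^C$-regular student. On every grid, this student has $\mathcal L_{\rm velocity}\le(1+\lambda_c)\varepsilon^2$ and native marginals within $\varepsilon$ of the teacher's in total variation.*

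In fixed dimension, the number of queries is polynomial in $B$ and $1/\varepsilon$. Both corollaries are proved in Appendix C.5.

## 4. Limits of Map Supervision and Exact Consistency

**Map supervision removes the freedom used above.** The next theorem applies to teachers within the scope of all the preceding results.

**Theorem 3 (Exponential cost of the teacher's map).** *Let $d\ge3$, $h=t-r>0$ and $B\ge\max\{\sqrt d,\,C/h\}$. There is a finite family of teachers that satisfy the hypotheses of Corollary 2, have all marginals equal to $\mathcal N(0,\mathrm I_d)$, and have the following properties for $1\le\Lambda\le e^{c_*Bh}$.*

1. *For each teacher and each $\Lambda$-Lipschitz map $g$, $\mathbb E\|g(z)-\psi^T_{t\to r}(z)\|\ge c_*$.*
2. *Take a grid in which $t$ and $r$ are consecutive. Fit each jump of a teacher by least squares over $\Lambda$-Lipschitz maps, under the law of the state entering that jump. The output of the resulting sampler is at $d_{\rm BL}$-distance at least $c_*$ from $p_0$.*
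3. *Let a randomized algorithm make at most $e^{c_*Bh}$ exact, adaptive queries to $v^T$ or $\psi^T$ and return an arbitrary map $g$. For some teacher in the family, $\mathbb E\|g(z)-\psi^T_{t\to r}(z)\|\ge c_*$.*

Every grid with $N$ jumps has one of length at least $1/N$. Its worst-case cost under map supervision is therefore $e^{\Omega(B/N)}$ for large $B$. Part 3 places no restriction on the architecture.

**A power of $1/\varepsilon$ is necessary in Theorem 2.** Take $h=1$ in Theorem 3. By (2), a $\Lambda$-regular student with properties 1 and 3 of Theorem 2 has mean map error at most $(1+\Lambda)\varepsilon$. Hence $\Lambda\ge\min\{c_*/\varepsilon-1,\;e^{c_*B}\}$.

**Exact consistency is costly in the plane.** Planar trajectories can braid, and a flow must drag the surrounding space along with them.

**Theorem 4 (Planar obstruction).** *For $d=2$ and $B\ge C$, there is a teacher satisfying Assumption 2, with all marginals Gaussian, such that every exactly consistent regular student with*

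$$
\int_0^1\mathbb E\|e^\theta(\psi^\theta_{1\to t}(z),t)\|^2\,dt\le c_*
$$

*has $\mathrm{Lip}(\psi^\theta_{1\to0})\ge e^{c_*B}$. On any grid with $N$ jumps, one of its jumps has Lipschitz constant at least $e^{c_*B/N}$.*

Theorem 1 thus fails for $d=2$, and in the plane the residual of Theorem 2 cannot be made zero. Both lower bounds are proved in Appendix D.

| Supervision | Consistency | Dimension | Worst-case Lipschitz constant |
|---|---|---|---|
| Map, jump of length $h$ | none | $d\ge3$ | at least $e^{c_*Bh}$ |
| Velocity | exact | $d=2$ | at least $e^{c_*B}$ |
| Velocity | exact | $d\ge3$ | at most $(dB/\varepsilon)^C$ |
| Velocity | penalized | $d\ge2$ | at most $(dB/\varepsilon)^C$ |

**Table 1. The supervised quantity decides the required regularity.** All rows apply to teachers satisfying Assumption 2.

## 5. Related Work

**Approximation of flow maps.** Gao et al. [5] compare the Grönwall factor with a student's Lipschitz budget, and note that this comparison is not an approximation lower bound. Theorem 3 supplies such a bound for general smooth teachers, though not for their Gaussian-mixture model. Wang et al. [7] allow student Lipschitz constants exponential in $t_*^{-2}$. Yakovlev [6] obtains bounds exponential in an inverse power of the noise level and asks for polynomial dependence. Our results give polynomial dependence for the student's regularity. They do not give his intrinsic-dimension rates for network size. Bounding distributional error by a weighted divergence, as in Corollary 1, is standard; see [8].

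**Simplifying a flow.** Approximation by permutations of cubes goes back to Lax [9] and Shnirelman [10], whose work also distinguishes the plane from higher dimensions. Closest to Theorem 2, Bianchini and Zizza [11] prove that planar incompressible fields whose time-one maps permute squares are dense. Our theorem adds polynomial bounds on every time interval, for compressible flows and in high dimension. For the unperturbed flow, the estimates of Crippa and De Lellis [12] have exponential constants.

**Techniques.** Compressing cells and steering the resulting clusters appears in neural ODE control [13], and the use of two shears adapts Klee's trick [14]. Stabilization by random rotation is classical for linear systems [15]. The lower bounds use randomly rotated twists of the sphere [16], negative moments of the two-point motion [17], and stirring by braids [18].

## 6. Conclusion

Under our assumptions, velocity supervision with a consistency penalty always admits a polynomially Lipschitz student with nearly correct marginals. Map supervision can require an exponentially irregular one. This is a worst-case counterpart to the ordering observed in [1].

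**Limitations.** The exponents are large and unoptimized. Polynomial regularity does not imply polynomial network size in high dimension. We do not show that gradient training finds these students, or that every minimizer of (1) has the correct law; Corollary 1 uses a different loss. The teachers in the lower bounds have rotational velocities and are not exact diffusion scores.

---

# Appendices

Appendix A fixes conventions. Appendices B and C construct the two students, and Appendix D proves the lower bounds.

## A. Conventions

The constructions use elapsed time $s=1-t$. Write $b(x,s)=-v^T(x,1-s)$, let $X_{s\to s'}$ be its flow, and put $X_s=X_{0\to s}$. Let $\gamma=p_1$ and $\pi_s=p_{1-s}$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms.

Set $P=\lceil C_0dB/\varepsilon\rceil$, where $C_0$ is a sufficiently large absolute constant. The exponents of $P$ below do not depend on $C_0$. Any bound $P^C$ has the form required by the theorems.

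Fix two smooth monotone functions with values in $[0,1]$:

- The ramp $\kappa$ equals $0$ near $0$ and equals $1$ on a neighborhood of $[1,\infty)$, with $\kappa'\le2$.
- The bump $\beta$ equals $1$ on $[0,1/4]$ and $0$ on $[2/5,\infty)$, with $|\beta'|\le10$.

Suppose a field $u$ satisfies $|u-b|\le1$. Then $\langle x,u\rangle\le2B(1+|x|)$, so its trajectories obey

$$
\max\{|x_{s'}|,1\}\le\max\{|x_s|,1\}+4B(s'-s),\qquad s\le s'.\tag{3}
$$

## B. Exactly Consistent Students

This section proves Theorem 1. Put

$$
\delta=P^{-12},\qquad\tau=P^{-6},\qquad\eta=P^{-150}.
$$

Divide $Q=[-P,P]^d$ into cubes $Q_i$ of side $\delta$ with centers $m_i$. There are at most $P^{14d}$ of them. By (3), teacher trajectories that start in $Q$ remain in the ball of radius $P^2/2$. On the ball of radius $P^2$ we have $|b|+1\le P^3$.

### B.1 One trajectory per cell

Draw $z_i$ independently from $\gamma$ conditioned on $Q_i$. Let

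$$
\mu_s=(X_s)_\#(\gamma|_Q),\qquad \hat\mu_s=\sum_i\gamma(Q_i)\,\delta_{X_s(z_i)} .
$$

Partition $[-P^2,P^2]^d$ into $(2P^4)^d$ cubes $A$ of side $P^{-2}$. Since $\gamma(Q_i)\le\delta^d$, the variable $\hat\mu_s(A)$ has mean $\mu_s(A)$ and variance at most $\delta^d\mu_s(A)$. For $\Delta_s=\sum_A|\hat\mu_s(A)-\mu_s(A)|$, Cauchy–Schwarz gives

$$
\mathbb E\Delta_s\le(2P^4\delta)^{d/2}\le3P^{-12}.
$$

Summing over the times in $P^{-5}\mathbb Z\cap[0,1]$, we can fix the $z_i$ so that $\Delta_s\le4P^{-7}$ at all of them.

At such a time, match as much mass as possible inside each $A$ and move the rest across the ball. This gives

$$
W_2^2(\hat\mu_s,\mu_s)\le dP^{-4}+4P^4\Delta_s\le17P^{-3}.
$$

Both measures move at speed at most $P^3$, so $W_2(\hat\mu_s,\mu_s)\le5P^{-3/2}$ for all $s$. Define $\hat z=z_i$ for $z\in Q_i$ and $\hat z=z$ outside $Q$. Then

$$
W_2\big(\mathrm{Law}(X_s(\hat z)),\pi_s\big)\le5P^{-3/2}\quad\text{for all }s.\tag{4}
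$$

### B.2 Separating the paths

Let $\chi:[0,1]\to[0,1]$ be smooth, with $\chi=1$ on $[0,\tau]$ and $\chi=0$ on $[2\tau,1]$. Draw $y_i$ independently and uniformly from the cube of side $P^{-13}$ centered at $m_i$. Then $|y_i-m_i|\le\delta/100$. Set

$$
a_i(s)=y_i+\int_0^s(1-\chi(\sigma))\,b(X_\sigma(z_i),\sigma)\,d\sigma .
$$

Split $x=(x',x'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Because $d\ge3$, both $d_1-1$ and $d_2$ are at least $d/4$. We claim that the $y_i$ can be chosen so that

$$
|y_i''-y_j''|\ge\eta,\qquad|a_i'(s)-a_j'(s)|\ge\eta\qquad\text{for all }i\ne j\text{ and all }s.\tag{5}
$$

Fix a pair and condition on $y_j$. The first inequality fails with probability at most $(2\eta P^{13})^{d_2}$. The second fails only if $y_i'$ lies within $\eta$ of a fixed curve of length at most $2P^3$. That neighborhood is covered by $3P^3/\eta$ cubes of side $4\eta$, so its probability is at most $12P^{16}(4\eta P^{13})^{d_1-1}$. The total failure probability is at most

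$$
P^{28d}\cdot13P^{16}\,(4P^{-137})^{d/4}<1 .
$$

We fix a choice satisfying (5).

### B.3 The flow

The flow is a composition of three families of diffeomorphisms.

**Contraction.** Let $\vartheta<1/4$ be a negative power of $P$, to be fixed in B.4. Take a smooth, even, $\delta$-periodic function $0\le k\le2/\vartheta$ with mean one, supported within $\vartheta\delta$ of $\delta\mathbb Z$. Define $f$ by $f(0)=0$ and $f'=a+(1-a)k$, where $a=\eta/(P\delta)$. This function fixes $\delta\mathbb Z$ and maps $[\vartheta\delta,(1-\vartheta)\delta]$ to within $\eta/P$ of $\delta/2$.

For $\sigma\in[0,1]$, let $K_\sigma$ first apply $(1-\sigma)\mathrm{Id}+\sigma f$ to each coordinate, and then apply

$$
x\mapsto x+\sigma\sum_i\beta(|x-m_i|/\delta)\,(y_i-m_i).
$$

The second map differs from the identity by a $1/10$-Lipschitz function supported inside the cells. Hence $K_\sigma$ is a diffeomorphism that preserves every cell of the grid $\delta\mathbb Z^d$, and $|\partial_\sigma K_\sigma|\le2\delta\sqrt d$.

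Call a seed *good* if it lies in $Q$ and each coordinate is at least $\vartheta\delta$ from $\delta\mathbb Z$. A good seed $z\in Q_i$ satisfies $|K_1(z)-y_i|\le\eta/4$.

**Shears.** Define

$$
F_s(x'')=\sum_i\beta\Big(\frac{|x''-y_i''|}{\eta}\Big)\big(a_i'(s)-y_i'\big),\qquad
G_s(x')=\sum_i\beta\Big(\frac{|x'-a_i'(s)|}{\eta}\Big)\big(a_i''(s)-y_i''\big).
$$

Let $S_s$ be the shear $x'\mapsto x'+F_s(x'')$ followed by the shear $x''\mapsto x''+G_s(x')$. By (5), the terms of each sum have disjoint supports. Thus $S_s-\mathrm{Id}$, $JS_s$, $JS_s^{-1}$, $J^2S_s$, $\partial_sS_s$ and $J\partial_sS_s$ are all bounded by $P^C$, regardless of the number of cells. Moreover $S_s=\mathrm{Id}$ for $s\le\tau$, and

$$
S_s(x)=x+a_i(s)-y_i\qquad\text{when }|x-y_i|\le\eta/4.\tag{6}
$$

**Initial motion.** Let $\bar b$ be the spatial convolution of $b$ with $\mathcal N(0,\delta^2\mathrm I/d)$. It is $B$-Lipschitz, with $|\bar b-b|\le B\delta$ and second derivative at most $B\sqrt d/\delta$. Put

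$$
E_s(x)=x+\int_0^s\chi(\sigma)\,\bar b(x,\sigma)\,d\sigma .
$$

Then $\|JE_s-\mathrm I\|\le2B\tau\le1/2$.

The student is

$$
\Phi_s=E_s\circ S_s\circ K_{\kappa(s/\tau)},\qquad\psi^\theta_{t\to r}=\Phi_{1-r}\circ\Phi_{1-t}^{-1}.
$$

It is $C^1$ and exactly consistent, and $\Phi_0=\mathrm{Id}$. By the bounds above, $\Phi_s$, $\Phi_s^{-1}$ and $\partial_s\Phi_s$ are $(P/\vartheta)^C$-Lipschitz. So is the velocity $\partial_s\Phi_s\circ\Phi_s^{-1}$.

### B.4 Errors

Let $z\in Q_i$ be good, and put $o(s)=K_{\kappa(s/\tau)}(z)-y_i$. Then $|o|\le\delta\sqrt d$ and $|\dot o|\le4\delta\sqrt d/\tau$. For all $s$,

$$
\Phi_s(z)=E_s(w),\qquad w=a_i(s)+o(s).
$$

For $s\le\tau$ this holds because $S_s=\mathrm{Id}$ and $a_i(s)=y_i$. For $s\ge\tau$ it follows from (6).

The definitions give $|w-X_s(z_i)|\le2\delta\sqrt d+2\tau P^3\le3P^{-3}$. Hence

$$
|\Phi_s(z)-X_s(z_i)|\le5P^{-3}.\tag{7}
$$

Differentiating in $s$,

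$$
\partial_s\Phi_s(z)=\chi\,\bar b(w,s)+JE_s(w)\big[(1-\chi)\,b(X_s(z_i),s)+\dot o\big].
$$

This differs from $b(X_s(z_i),s)$ by at most $B(\delta+3P^{-3})+2B\tau P^3+8\delta\sqrt d/\tau$. Together with (7), we obtain

$$
|\partial_s\Phi_s(z)-b(\Phi_s(z),s)|\le P^{-2}.\tag{8}
$$

The remaining seeds have probability at most $2de^{-P^2/2}+Cd\vartheta$. For every seed, both $|\Phi_s(z)-X_s(\hat z)|$ and the left side of (8) are at most $P^{C_1}(1+|z|)$. The exponent $C_1$ does not depend on $\vartheta$, because these bounds use only the displacement and time derivative of $K_\sigma$, and never its Jacobian.

Choose $\vartheta=P^{-C_2}$ with $C_2$ large compared with $C_1$. By Cauchy–Schwarz, the remaining seeds contribute at most $P^{-4}$ to either mean square. Now (8) gives the velocity bound, while (4) and (7) give the $W_2$ bound. ∎

## C. Students with Matching Densities

This section proves Theorem 2 and its corollaries.

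### C.1 Rotating a cube

Let $\mathcal W$ be the group of signed permutation matrices with determinant one. Define the core of the unit cell by

$$
\mathcal K_\vartheta=\{x:\ \vartheta\le|x_a|\le\tfrac12-\vartheta\text{ for every coordinate }a\}.
$$

**Lemma C.1.** *Let $g\in\mathcal W$ and $0<\vartheta<1/8$. There is a smooth family of volume-preserving diffeomorphisms $R^g_\sigma$, $\sigma\in[0,1]$, with the following properties. It commutes with integer translations, preserves $[-\frac12,\frac12]^d$, and is constant in $\sigma$ near both endpoints. It satisfies $R^g_0=\mathrm{Id}$, and $R_1^g(x)=gx$ on $\mathcal K_\vartheta$. With $w_\sigma$ its generating field,*

$$
|w_\sigma|\le C\sqrt d,\qquad\|Jw_\sigma\|\le C/\vartheta,\qquad\|(JR^g_\sigma)^{\pm1}\|\le(C/\vartheta)^4 .
$$

*Proof.* We first realize a quarter turn in the plane. Choose an even integer $q\in[1/\vartheta,3/\vartheta]$. In polar coordinates $(\varrho,\varphi)$, write $\|x\|_q=\varrho\,\nu(\varphi)$. Then $2^{-1/2}\le\nu\le1$, $|\nu'|\le1$ and $|\nu''|\le Cq$. Define

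$$
A(\varrho,\varphi)=\Big(\varrho\,\nu(\varphi),\ \lambda\int_0^\varphi\nu^{-2}\Big),\qquad\lambda=\frac{2\pi}{\int_0^{2\pi}\nu^{-2}},
$$

again in polar coordinates. This map has constant Jacobian determinant $\lambda$ and commutes with quarter turns. It is bi-Lipschitz with absolute constants, and its second derivative is at most $Cq/|x|$.

Take a smooth cutoff $\chi$ that equals $1$ on $[\vartheta,(1-\vartheta)/2]$, is supported in $(0,1/2)$, and has $|\chi'|\le C/\vartheta$. Rotate each circle of radius $\varrho$ by the angle $\frac\pi2\kappa(\sigma)\chi(\varrho)$, and conjugate this motion by $A$. The result is smooth, preserves area, and is supported in the open square. Its generator

$$
\tfrac\pi2\,\kappa'(\sigma)\,\chi(\|x\|_q)\,(JA(x))^{-1}A(x)^\perp
$$

is bounded by $C$. The generator, the maps and their inverses are all $C/\vartheta$-Lipschitz. On the planar core,

$$
\vartheta\le\|x\|_q\le2^{1/q}(\tfrac12-\vartheta)\le(1-\vartheta)/2,
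$$

so the final map is a quarter turn there. Extend the construction periodically.

In $\mathbb R^d$, a *round* applies this motion simultaneously in disjoint coordinate planes. Every permutation is a product of two involutions, so two rounds realize $g$ up to a diagonal sign matrix. That matrix has an even number of minus signs, and two more rounds realize it. The core is invariant under $\mathcal W$, so running the four rounds in sequence proves the lemma. ∎

For a symmetric matrix $H$ and uniform $g\in\mathcal W$, the mean of $g^\top Hg$ is symmetric and commutes with every quarter turn. It is therefore scalar:

$$
\mathbb E[g^\top Hg]=(\operatorname{tr}H/d)\,\mathrm I.\tag{9}
$$

### C.2 The perturbed flow

Put

$$
\zeta=P^{-14},\quad n=P^{18},\quad\tau=1/n,\quad\vartheta=P^{-33},\quad\delta=P^{-52},\quad s_j=j\tau .
$$

Draw independent uniform shifts $\xi_j\in[0,\delta)^d$ and symmetries $g_j\in\mathcal W$. Let

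$$
R^j_\sigma(x)=\xi_j+\delta R^{g_j}_\sigma\big((x-\xi_j)/\delta\big),
$$

and let $w^j_\sigma$ be its generator, so that $|w^j_\sigma|\le C\delta\sqrt d$. Starting from $\Phi_0=\mathrm{Id}$, define

$$
\Phi_s=X_{s_j\to s}\circ R^j_{(s-s_j)/\tau}\circ\Phi_{s_j},\qquad s\in[s_j,s_{j+1}].
$$

On one such interval, the variational equation shows that $\|JX_{s_j\to s}-\mathrm I\|\le CB\tau$ and that $JX_{s_j\to s}$ is $CB\tau$-Lipschitz.

The velocity of $\Phi$ is $u=b+e$, where

$$
e(X_{s_j\to s}(y),s)=n\,JX_{s_j\to s}(y)\,w^j_\sigma(y),\qquad\sigma=(s-s_j)/\tau .
$$

Thus $|e|\le Cn\delta\sqrt d\le\varepsilon$, and $u$ is $P^C$-Lipschitz.

Since $w^j_\sigma$ is divergence-free, testing against smooth functions shows that $\nabla\!\cdot(\pi_se)$ is the pushforward under $X_{s_j\to s}$ of the signed density $n\langle w^j_\sigma,\nabla\pi_{s_j}\rangle$. Its $L^1$ norm is at most $Cn\delta\sqrt d\,B\le\varepsilon$. These estimates give property 1 for the velocity $u$.

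Let $\rho_s$ be the density of $(\Phi_s)_\#\gamma$. Volume preservation gives

$$
\|(R^j_\sigma)_\#\pi_{s_j}-\pi_{s_j}\|_1\le\sup|w^j|\int|\nabla\pi_{s_j}|\le C\delta\sqrt d\,B .
$$

Pushforwards do not increase $L^1$ distance. Summing over the steps, every realization satisfies

$$
\|\rho_s-\pi_s\|_1\le Cn\delta\sqrt d\,B\le P^{-32}=\zeta/n.\tag{10}
$$

### C.3 Jacobians at typical seeds

Draw $z\sim\gamma$ independently, and write $x_j=\Phi_{s_j}(z)$ and $J_j=J\Phi_{s_j}(z)$. Call step $j$ *safe* if $(x_j-\xi_j)/\delta\in\mathcal K_{2\vartheta}+\mathbb Z^d$. This event does not involve $g_j$. Since the shift is uniform, all steps are safe except with probability $8d\vartheta n\le\zeta$.

**Shape.** For a matrix $A$ with positive determinant, write $\hat A=A/(\det A)^{1/d}$. Let $A_j=JX_{s_j\to s_{j+1}}(R_1^j(x_j))$. Set $Y_0=\mathrm I$ and

$$
Y_{j+1}=\begin{cases}\hat A_j\,g_jY_j&\text{if step }j\text{ is safe},\\ Y_j&\text{otherwise.}\end{cases}
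$$

Then $\det Y_j=1$, and so $\|Y_j\|_F^2\ge d$. If all steps are safe, $Y_j=\hat J_j$.

Let $D_j=JX_{s_j\to s_{j+1}}(x_j)$, which does not depend on $g_j$. Near the identity, $A\mapsto\hat A$ is Lipschitz in operator norm with an absolute constant. Since $|R_1^j(x_j)-x_j|\le\delta\sqrt d$,

$$
\|\hat A_j-\hat D_j\|\le CB\tau\delta\sqrt d .
$$

The eigenvalues of $\hat D_j^\top\hat D_j$ have logarithms that sum to zero and are at most $CB\tau$ in absolute value. The trace is therefore at most $d(1+CB^2\tau^2)$. Condition on the seed, the earlier steps and $\xi_j$. Then (9) gives

$$
\mathbb E\|Y_{j+1}\|_F^2\le(1+a)\|Y_j\|_F^2,\qquad a=C\big(B^2\tau^2+B\tau\delta\sqrt d\big).
$$

Our parameters satisfy $dna\le\zeta$. The process

$$
(1+a)^{-j}\|Y_j\|_F^2-d(1+a)^{-n},\qquad 0\le j\le n,
$$

is a nonnegative supermartingale with initial value at most $\zeta$. By the maximal inequality, it stays below $1/20$ except with probability $20\zeta$. In that case $\|Y_j\|_F^2\le d+1/10$ for all $j$. The eigenvalues of $Y_j^\top Y_j$ have product one, so $\sum(\lambda-1-\log\lambda)\le1/10$. Each therefore lies in $[1/2,2]$.

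**Volume.** Let $H=P^{34}$, fix any realization, and abbreviate $\rho=\rho_{s_j}$ and $\pi=\pi_{s_j}$. Except with probability $\zeta/n$ we have $|z|\le P$, and then $|x_j|\le2P$ by (3). Hence

$$
\Pr\big(\rho(x_j)<H^{-d}\big)\le\zeta/n+(4P/H)^d\le2\zeta/n .
$$

For the upper tail, the Gagliardo–Nirenberg–Sobolev inequality gives $\|\pi\|_{d/(d-1)}\le\|\nabla\pi\|_1\le B$. By Markov's inequality, the set $\{\pi>(H/2)^d\}$ has $\pi$-mass at most $2B/H$. The set $\{\rho>2\pi\}$ has $\rho$-mass at most $2\|\rho-\pi\|_1$. Using (10),

$$
\Pr\big(\rho(x_j)>H^d\big)\le3\|\rho-\pi\|_1+2B/H\le4\zeta/n .
$$

Since $\det J_j=\rho_0(z)/\rho_{s_j}(x_j)$, a union bound shows that all the numbers $(\det J_j)^{1/d}$ lie in $[H^{-2},H^2]$, except with probability $C\zeta$.

We can now fix one realization of the shifts and symmetries, and a set $G$ with $\gamma(G^c)\le C\zeta$, such that every $z\in G$ has $|z|\le P$, has only safe steps, and satisfies

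$$
\|J_j^{\pm1}\|\le H_1:=2H^2\qquad\text{for all }j.\tag{11}
$$

**Nearby seeds.** Let $r_0=\vartheta\delta/(CnH_1^3)$ with $C$ large. Fix $z\in G$, and put $W_j(z')=J_j^{-1}J\Phi_{s_j}(z')$ for $|z'-z|\le r_0$. We prove by induction that $\|W_j-\mathrm I\|\le j/(2n)$ on this ball.

The claim at step $j$ gives $|\Phi_{s_j}(z')-x_j|\le2H_1r_0<\vartheta\delta$. Both points therefore lie in the interior of the core of one cell, where $R_1^j$ is an affine isometry with linear part $g_j$. The two step Jacobians are $A_jg_j$ and $A_j'g_j$, with $\|A_j'-A_j\|\le CH_1r_0$. Consequently

$$
W_{j+1}-W_j=J_{j+1}^{-1}(A_j'-A_j)\,g_jJ_jW_j
$$

has norm at most $CH_1^3r_0\le1/(2n)$. This completes the induction.

A partial step changes the norm of a Jacobian or its inverse by a factor of at most $(C/\vartheta)^4$. On the $r_0$-neighborhood $U$ of $G$, (11) thus yields

$$
\|(J\Phi_s)^{\pm1}\|\le P^C\qquad\text{for all }s.\tag{12}
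$$

### C.4 The student and its native rollouts

By mollifying a function of the distance to $G$, choose a smooth $\omega:\mathbb R^d\to[0,1]$ that equals $1$ on $G$, is supported in $U$, and has $|\nabla\omega|\le C/r_0$. Choose a smooth function $m$ with $m(h)=h$ for $h\le\tau/2$, $m\le\tau$, and $0\le m'\le1$. For $s\le s'$ and $y=\Phi_s^{-1}(x)$, define

$$
\Psi_{s\to s'}(x)=\omega(y)\,\Phi_{s'}(y)+(1-\omega(y))\,\Phi_{s+m(s'-s)}(y).\tag{13}
$$

The student is $\psi^\theta_{t\to r}=\Psi_{1-t\to1-r}$. For $s'-s\le\tau/2$, this is exactly the flow of $u$. Its instantaneous velocity is therefore $v^\theta(x,t)=-u(x,1-t)$, and property 1 follows from C.2.

**Regularity.** The derivative of (13) in $x$ has three terms.

- The term with factor $\omega$ is bounded by (12).
- The term with factor $1-\omega$ is the Jacobian of the flow over a time of at most $\tau$. It is bounded everywhere by $(C/\vartheta)^{12}$.
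- The term with $\nabla\omega$ is supported where $y\in U$. There (12) applies, and the two endpoints are within $4P$ of each other by (3).

Hence the student is $P^C$-regular.

**Marginals.** If the seed $z$ lies in $G$, induction over the jumps shows that the native state at elapsed time $s$ is $\Phi_s(z)$, on every grid. Together with (10) and $\gamma(G^c)\le C\zeta$, this proves property 2.

**Consistency.** The residual $c^\theta$ is the derivative of (13) in $s$ at fixed $y$. Writing $m=m(s'-s)$,

$$
c^\theta=(1-\omega(y))\,(1-m')\;u\big(\Phi_{s+m}(y),s+m\big).
$$

It vanishes when $x\in\Phi_s(G)$. This event has probability at least $1-C\zeta$ for native states, and also for $x=X_s(z)$ by (10).

The function $\max\{|\cdot|,1\}$ is convex, so the maps $\Psi$ obey (3). For either choice of state, it follows that $|c^\theta|\le P(P+|z|)$, where $z$ is the seed. Cauchy–Schwarz gives

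$$
\mathbb E|c^\theta|^2\le C\zeta^{1/2}P^4\le\varepsilon^2 .
$$

This proves property 3 and completes Theorem 2. ∎

### C.5 Proofs of the corollaries

**Corollary 1.** Let $f$ be a $C^1$ function with $f$ and $\nabla f$ bounded, and put $F_t=f\circ\psi^\theta_{t\to r}$. Along a teacher trajectory,

$$
\frac{d}{dt}F_t(x_t)=-\langle\nabla f,c^\theta\rangle-\langle\nabla F_t,e^\theta\rangle .
$$

Take expectations and integrate the last term by parts. This is justified whenever the right side below is finite, because $F_t$ is bounded and Lipschitz and $p_te^\theta$ is integrable. We obtain

$$
\big|\mathbb Ef(\psi^\theta_{1\to r}(z))-\mathbb E_{p_r}f\big|\le\int_r^1\Big(\|\nabla f\|_\infty\,\mathbb E_{p_t}|c^\theta|+\|f\|_\infty\,\|\nabla\!\cdot(p_te^\theta)\|_1\Big)dt.\tag{14}
$$

Taking $r=0$ and approximating Lipschitz tests by smooth ones proves the first claim. The student of Theorem 2 has $\mathcal C\le2\varepsilon$, which proves the second. ∎

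**Corollary 2.** Query a grid of mesh $P^{-20}$ in $[-3P,3P]^d\times[0,1]$ and round the answers to precision $P^{-20}$. Choose any teacher $v'$ in the stated class with the same rounded answers. Return its student from Theorem 2 at accuracy $\varepsilon/2$.

The difference $D=v'-v^T$ satisfies $|D|\le P^{-16}$ on the cube. Since $JD$ is $2B$-Lipschitz, a difference quotient with step $P^{-8}$ gives $\|JD\|\le P^{-7}$ for $|x|\le2P$.

Take a smooth cutoff $\chi$ that equals $1$ for $|x|\le3P/2$ and $0$ for $|x|\ge2P$, with $|\nabla\chi|\le1$. Then $\|\nabla\!\cdot(p_t\chi D)\|_1\le P^{-6}$. Apply (14) to the exact flow of $v^T+\chi D$, whose residual is zero. Its marginals are within $P^{-6}$ of $p_t$ in $L^1$. By (3), this flow agrees with that of $v'$ for seeds with $|z|\le P$. The marginals of the two teachers are therefore within $\varepsilon/2$ in total variation.

Finally, native states obey (3), and $|D|\le2B(1+|x|)$ everywhere. The Gaussian tail bound gives $\mathbb E|D|^2\le\varepsilon^2/4$ at every native state. Both claims follow by the triangle inequality. ∎

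## D. Lower Bounds

### D.1 Map supervision

This subsection proves Theorem 3. All motion takes place in the first three coordinates, and $\Pi$ denotes the projection onto them.

**A twist that separates points.** Let $Q_\alpha$ be the rotation by $\alpha$ about the third axis. The map $\mathsf T(u)=Q_{u_3}u$ is a smooth area-preserving diffeomorphism of $S^2$. We claim that there is an absolute $\lambda\in(0,1)$ such that, for Haar-distributed $O\in SO(3)$,

$$
\mathbb E\frac1{|\mathsf T(Ou)-\mathsf T(Ou')|}\le\frac{\lambda}{|u-u'|}+C.\tag{15}
$$

The left side multiplied by $|u-u'|$ depends only on that distance and is at most $\mathrm{Lip}(\mathsf T^{-1})$. As the distance tends to zero, the product tends to $\mathbb E|d\mathsf T\,\xi|^{-1}$, where $\xi$ is uniform on the unit tangent bundle.

For a $2\times2$ matrix $A$ of determinant one, the mean of $|A\xi|^{-2}$ over the unit circle equals one, because the ellipse $\{|Ax|\le1\}$ has area $\pi$. Since $\mathsf T$ is not an isometry, strict Cauchy–Schwarz gives $\mathbb E|d\mathsf T\,\xi|^{-1}<1$. This proves (15) at small distances, and the constant $C$ covers the rest.

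Let $M$ be a composition of $n$ independent maps $O_j^{-1}\mathsf TO_j$, and put $\alpha=\lambda^n$. For uniform $u$,

$$
|u-Q_\alpha u|=2\sin(\alpha/2)\sqrt{1-u_3^2},\qquad\text{so}\qquad\mathbb E|u-Q_\alpha u|^{-1}\le C/\alpha .
$$

Iterating (15) gives $\mathbb E|M(u)-M(Q_\alpha u)|^{-1}\le C$. Fix rotations $O_j$ for which this bound holds on average over $u$. By Jensen's inequality,

$$
\mathbb E_u|M(u)-M(Q_\alpha u)|\ge c_1>0.\tag{16}
$$

**The teachers.** Let $\chi$ be smooth, equal to $1$ on $[1,2]$, and supported in $[1/2,3]$. On $\mathbb R^3$, the field

$$
\chi(|x|)\,\frac{x_3}{|x|}\;\mathbf e_3\times x
$$

preserves radii and Gaussian measure. Its time-one map acts as $\mathsf T$ on the spheres with radius in $[1,2]$. Running its $n$ rotated copies extends $M$ to $\mathbb R^3$.

Divide $[1,2]$ into $k=\lfloor\alpha^{-1/2}\rfloor$ equal intervals. Let $\phi_l$ be a smooth bump supported in the $l$-th interval and equal to $1$ on its middle half. For $\sigma\in\{0,1\}^k$, the field

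$$
\alpha\sum_l\sigma_l\,\phi_l(|x|)\;\mathbf e_3\times x
$$

has $C^2$ norm at most $C\alpha k^2\le C$. Its time-one map $L_\sigma$ preserves radii and Gaussian measure, and commutes with $Q_\alpha$.

Teacher $\sigma$ runs this field and then the $n$ twists. Each occupies a subinterval of $[r,t]$ of length $h/(n+1)$, traversed with the ramp $\kappa$. The velocity is zero at all other times, and $\psi^T_{t\to r}=M\circ L_\sigma$.

The velocity and its first two spatial derivatives are at most $C(n+1)/h$. Its time derivative is at most $C(n+1)^2/h^2$. Also $\langle x,v^T\rangle=0$ and $\int|\nabla\gamma|\le\sqrt d$. All hypotheses therefore hold with $n=\lfloor c_2Bh\rfloor$, for a small absolute $c_2$.

**Part 1.** Write $\psi=M\circ L_\sigma$. The shell $1\le|\Pi z|\le2$ has constant probability, so (16) gives $\mathbb E|\Pi\psi(z)-\Pi\psi(Q_\alpha z)|\ge c_3$. Both $z$ and $Q_\alpha z$ are standard Gaussian. For a $\Lambda$-Lipschitz $g$, it follows that

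$$
c_3\le2\,\mathbb E|\Pi(g-\psi)(z)|+2\Lambda\alpha .
$$

If $c_*$ is small and $Bh\ge C$, the last term is at most $c_3/2$. Hence

$$
\mathbb E|\Pi(g-\psi)(z)|\ge c_3/4.\tag{17}
$$

**Part 2.** Every other jump of the teacher is the identity and is fitted exactly. The output is therefore $g(z)$, where $g$ is the least-squares fit to $\psi$.

For $a\in[0,1]$, the map $(\mathrm I-a\Pi)g$ is also $\Lambda$-Lipschitz. Optimality at $a=0$ gives $\mathbb E\langle\Pi(\psi-g),\Pi g\rangle\ge0$. With (17),

$$
\mathbb E|\Pi g|^2\le\mathbb E|\Pi\psi|^2-\mathbb E|\Pi(\psi-g)|^2\le3-c_3^2/16 .
$$

Choose an absolute $L$ such that $\min\{|\Pi x|^2,L\}$ has Gaussian mean at least $3-c_3^2/32$. This bounded Lipschitz function separates the output law from $p_0$ by an absolute constant.

**Part 3.** Draw $\sigma$ uniformly. Trajectories preserve $|\Pi x|$, so each query depends on at most one bit, whose index is determined by the query. For small $c_*$ and $Bh\ge C$, we have $e^{c_*Bh}\le k/2$. Given all the answers, at least $k/2$ bits thus remain uniform.

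On the middle half of each corresponding shell, $\psi(z)$ equals $M(z)$ or $M(Q_\alpha z)$ with equal probability. Any prediction has expected error at least half the distance between them. Each such region has Gaussian mass at least $c_4/k$. By (16), the expected total error is at least $c_1c_4/4$, and some teacher attains this bound. ∎

### D.2 The planar obstruction

This subsection proves Theorem 4.

**The teacher.** Let $F:\mathbb R^2\to\Omega=(-10,10)^2$ apply a rescaled Gaussian distribution function to each coordinate. It is $10$-Lipschitz and sends $\gamma$ to the uniform law. Mark the points $y_i=(i-2,0)$ for $i=1,2,3$.

For $i=1,2$, let $h_i$ be a smooth half twist about the midpoint of $y_i$ and $y_{i+1}$. It rotates concentric circles, by $\pi$ up to radius $3/4$ and by $0$ beyond radius $1$. Both twists have the same sense of rotation. Let $Y_s$ be the area-preserving motion that performs $h_1$ and $h_2^{-1}$ alternately, $n$ times each, using the ramp $\kappa$.

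The marked points stay at least $1$ apart, and the disk of radius $1/4$ around each moves rigidly. The teacher flow is $F^{-1}\circ Y_s\circ F$. It preserves $\gamma$. Its velocity is supported in a fixed compact set and has spatial $C^2$ norm at most $Cn$. Assumption 2 therefore holds with $n=\lfloor c_5B\rfloor$.

**The student follows the same braid.** Conjugate the student's flow by $F$ to obtain an isotopy $\tilde\Phi_s$ of $\Omega$. Its velocity differs from that of $Y_s$ by at most $10|e^\theta|$.

Each disk of radius $1/200$ around a marked point has constant probability. If $c_*$ is small, each such disk contains the starting point of a student trajectory $\tilde y_i(s)$ with $10\int|e^\theta|\,ds\le1/200$. Inside a rigidly moving disk, only the velocity error changes the distance to the center. Hence $|\tilde y_i(s)-Y_s(y_i)|\le1/100$ for all $s$.

The map

$$
H_s(y)=y+\sum_i\beta(|y-\tilde y_i(s)|)\,\big(Y_s(y_i)-\tilde y_i(s)\big)
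$$

is a $2$-bi-Lipschitz homeomorphism of $\Omega$. The isotopy $\Theta_s=H_s\circ\tilde\Phi_s\circ H_0^{-1}$ starts at the identity and moves the marked points exactly as $Y_s$ does. Thus $Y_s^{-1}\circ\Theta_s$ fixes them throughout.

Let $\Gamma$ be the circle of radius $3/4$ about $(-1/2,0)$. It follows that $\Theta_1(\Gamma)$ and $Y_1(\Gamma)$ are freely homotopic in the punctured square. Since $F^{-1}$ is Lipschitz on compact sets, the length $\ell$ of $\Theta_1(\Gamma)$ satisfies

$$
\ell\le C\,\mathrm{Lip}(\psi^\theta_{1\to0}).\tag{18}
$$

**Every loop in this class is long.** The fundamental group of the punctured square is free on standard generators $x_1,x_2,x_3$, and $\Gamma$ represents $x_1x_2$ up to conjugacy. Send $x_i$ to the reflection of the real line about a point $q_i$, initially $q_i=i$. Words of even length become translations, and the size of the translation is invariant under conjugacy.

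A loop's word can be read from its crossings of the three upward rays that start at the punctures. Consecutive crossings of one ray cancel in this representation, and moving between distinct rays takes length at least $1$. After polygonal approximation, a loop of length $\ell$ therefore gives a translation of size at most $C(\ell+1)$.

By Artin's formula [19], with the appropriate common sense of rotation, $h_i$ acts by

$$
x_i\mapsto x_ix_{i+1}x_i^{-1},\qquad x_{i+1}\mapsto x_i,
$$

and fixes the remaining generator. Composing the representation with this action replaces $(q_i,q_{i+1})$ by $(2q_i-q_{i+1},\,q_i)$. For the gaps $g_1=q_2-q_1$ and $g_2=q_3-q_2$, this reads

$$
h_1:(g_1,g_2)\mapsto(g_1,\;g_1+g_2),\qquad h_2^{-1}:(g_1,g_2)\mapsto(g_1+g_2,\;g_2).
$$

Each pair of moves, in either order, at least doubles the smaller gap. The loop $Y_1(\Gamma)$ thus gives a translation of size $2g_1\ge2^{n+1}$. Hence $C(\ell+1)\ge2^{n+1}$, and (18) yields $\mathrm{Lip}(\psi^\theta_{1\to0})\ge e^{c_*B}$ for $B\ge C$.

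By exact consistency, $\psi^\theta_{1\to0}$ is the composition of the $N$ jumps of any grid. One of them therefore has Lipschitz constant at least $e^{c_*B/N}$. ∎
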